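# Uniform Approximation by Space-efficient Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-efficient feature maps (SFMs) were introduced by Tabei, Yamanishi and Pagh for string alignment kernels. They compute $D$ random Fourier features of the Laplacian kernel on $\mathbb R^d$ from one random polynomial modulo 1 per coordinate, each with $t$ coefficients. Their known guarantee concerns one fixed pair of inputs. We ask how large $t$ must be for a guarantee on all pairs at once. Any analysis that uses only $t$-wise independence requires $t=\tilde\Omega(d)$, and hence quadratic memory. We prove that SFMs nevertheless succeed with polylogarithmic $t$: on a bounded region they achieve uniform error $\varepsilon$ with a nearly optimal $\tilde O(d/\varepsilon^2)$ features, $\tilde O(d)$ memory and polylogarithmic time per frequency entry. For fixed $t$ and $\varepsilon$, we show that $D=d^{\Theta(1+t^{-2}\log(1/\varepsilon))}$ is necessary and sufficient to approximate all kernel values that are at least $\varepsilon$.

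## I. Introduction

Random Fourier features (RFFs) [1] replace a kernel by an inner product of short vectors. One draw of the features is accurate on all pairs in a bounded region. It therefore remains accurate on inputs chosen after the draw, for example when a trained classifier is used to search for high-scoring sequences.

RFFs store a frequency matrix with $dD/2$ entries, which is prohibitive for the high-dimensional vectors that represent strings. Tabei, Yamanishi and Pagh [2] generate each column of this matrix from a random polynomial with $t$ coefficients. They prove a pointwise bound for $t=2$ and remark that a sufficiently large $t$ restores the uniform guarantee. They leave this $t$ unspecified. The standard net argument gives $t=\tilde O(d)$, which for constant error loses the entire memory saving. It is thus natural to ask whether an SFM can be both space-efficient and uniformly accurate.

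**Table I.** Uniform error $\varepsilon$ for the Laplacian kernel. Memory counts stored numbers. The last row concerns pairs with kernel value at least $\varepsilon$.

| Approach | Features $D$ | Memory | Operations per matrix entry |
|---|---|---|---|
| Independent RFFs [1] | $\tilde O(d/\varepsilon^2)$ | $\tilde O(d^2/\varepsilon^2)$ | $O(1)$ |
| SFMs [2], net argument | $\tilde O(d/\varepsilon^2)$ | $\tilde O(d^2)$ | $\tilde O(d)$ |
| Averaging sampler [3] | $\tilde O(d/\varepsilon^2)$ | $\tilde O(d)$ | polynomial |
| SFMs, polylogarithmic $t$ (this paper) | $\tilde O(d/\varepsilon^2)$ | $\tilde O(d)$ | $\tilde O(1)$ |
| SFMs, fixed $t$ (this paper) | $d^{\Theta(1+t^{-2}\log(1/\varepsilon))}$ | $td$ | $O(t)$ |

*Contribution.* We answer the question for the unmodified map.

1. **Independence is insufficient.** Some $t$-wise independent Cauchy matrices have constant uniform error until $t$ is nearly linear in $d$ (Theorem 1).
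2. **Polylogarithmic degree is sufficient.** SFMs then have error $\tilde O(\sqrt{s/D})$ simultaneously on all pairs in a bounded region, where $s$ is the number of coordinates in which the pair differs (Theorem 2).
3. **The threshold for fixed error is $\sqrt{\log(1/\varepsilon)}$.** On pairs with kernel value at least $\varepsilon$, the choice $t=2$ needs $d^{\Theta(\log(1/\varepsilon))}$ features. The exponent becomes bounded exactly when $t=\Omega(\sqrt{\log(1/\varepsilon)})$ (Theorem 3).

The main obstacle is that a union bound over a net fails. A single column can be atypical with probability far larger than $e^{-d}$. We instead show that an error at any input can be traced, with small additive loss, to an input of smaller support. The reduction stops at inputs with many large coordinates, which we treat through the arithmetic of polynomials modulo 1 and the poles of the tangent.

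## II. Related Work

Uniform bounds for independent features originate with Rahimi and Recht [1]. Their argument extends to Cauchy frequencies by truncation. Fastfood [4] reduces memory through Hadamard transforms. Cherapanamjeri and Nelson [5] proved uniform guarantees for Hadamard features of the Gaussian kernel. Mahabadi, Silwal and Wagner [6] recently proved nearly subgaussian pointwise bounds for Euclidean radial kernels. These results do not cover the $L_1$ kernel used for strings.

Averaging samplers give short descriptions of other feature maps. The sampler of Xun and Zuckerman [3, Theorem 2], combined with a net, gives the third row of Table I. Its stated efficiency is polynomial time, whereas an SFM entry is computed from $t$ stored numbers.

Suzuki [7] studied the analogous question for star discrepancy. He obtained the Monte Carlo rate from $\tilde O(d)$-wise independence and $\tilde O(d^2)$ random bits. Limited independence for a *fixed* Cauchy sum or product test was studied in [8], [9], and Section VI uses a truncation of the kind developed there and in [10]. We know of no earlier uniform guarantee for SFMs with polynomially many features and $t=d^{o(1)}$.

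## III. Space-efficient Feature Maps

### A. Definitions

Let $n=D/2$, with $n,d,t\ge2$. Draw coefficients $a_{j,0},\dots,a_{j,t-1}$ independently and uniformly from $[0,1)$. For a *row* $i\in[n]$ and a *column* $j\in[d]$, put

$$f_j(i)=\sum_{b=0}^{t-1}a_{j,b}\,i^b \bmod 1,\qquad r_j(i)=\tan\pi\big(f_j(i)-\tfrac12\big)=-\cot \pi f_j(i).$$

We exclude the null set of seeds for which some $f_j(i)=0$. The columns are independent, and each consists of $t$-wise independent standard Cauchy variables [2]. The SFM $\mathbf z(u)$ lists the numbers $n^{-1/2}\cos(r(i)\cdot u)$ and $n^{-1/2}\sin(r(i)\cdot u)$.

We scale the bandwidth to 1. Write $\iota=\sqrt{-1}$, and let $\operatorname{avg}$ denote the average over rows. Define

$$k(x)=e^{-\|x\|_1},\qquad F(x)=\operatorname{avg}e^{\iota r\cdot x},\qquad \operatorname{err}(x)=|\operatorname{Re}F(x)-k(x)|.$$

Then $\operatorname{err}(u-v)=|\mathbf z(u)'\mathbf z(v)-k(u-v)|$. We write $\|x\|_0$ for the support size and $x_B$ for $x$ with the coordinates outside $B$ set to zero. The letters $c,C$ denote positive absolute constants that may change between occurrences.

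### B. The limit of independence

**Theorem 1.** *Let $t<d/\log_2(12nd)$ and $R=\log(8nd)$. There is a random $n\times d$ matrix with independent columns, each consisting of $t$-wise independent standard Cauchy variables, whose Fourier features satisfy $\sup_{[-R,R]^d}\operatorname{err}\ge1/3$ with probability at least $3/4$.*

*Proof.* Take a prime $6nd<P\le12nd$ and independent uniform polynomials $g_j$ of degree less than $t$ over $\mathbb F_P$. Let $\vartheta_j(i)=(g_j(i)+u_{ij})/P$, with independent uniform $u_{ij}\in[0,1)$.

For a standard Cauchy variable $r$, the density of $Rr/2\pi \bmod 1$ is the Poisson kernel with parameter $e^{-R}$, so it is at least $1-2e^{-R}$. Using independent auxiliary randomness, we can therefore turn each $\vartheta_j(i)$ into a standard Cauchy variable $r_j(i)$ with $Rr_j(i)/2\pi\equiv\vartheta_j(i)$, except with probability $2e^{-R}$. All these congruences hold with probability at least $3/4$.

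Since $2^d>P^t$, two subsets of the $g_j$ have equal sums. Thus $\sum\chi_jg_j=0$ for some nonzero $\chi\in\{0,\pm1\}^d$. In every row, $\sum\chi_j\vartheta_j(i)$ is within $d/P<1/6$ of an integer. Hence $\operatorname{Re}F(R\chi)\ge1/2$, while $k(R\chi)\le1/8$. ∎

## IV. Reducing the Support

This section uses only the Cauchy marginals, the independence of the columns, and a tail bound for one column.

### A. A grid and a sampling condition

Fix $R\ge1$ and $0<\rho,\delta\le1/2$. Let $\mathcal G=(\rho\mathbb Z\cap[-R,R])^d$, so each coordinate takes at most $N=3R/\rho$ values. For a standard Cauchy variable $r$,

$$\mathbf E\min(2,|yr|)\le C|y|\log(2+1/|y|).\tag{1}$$

Rounding $x$ toward zero into $\mathcal G$ increases neither $\|x\|_0$ nor $\|x\|_1$. It changes $F-k$ by at most $d\rho+\sum_j\operatorname{avg}\min(2,\rho|r_j|)$. By (1) and Markov's inequality, with probability at least $1-\delta$ this is at most

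$$Cd\sqrt\rho/\delta\quad\text{for all }x\in[-R,R]^d.\tag{2}$$

For $x\in\mathcal G$, put

$$\xi_j=e^{\iota x_jr_j},\quad \kappa_j=e^{-|x_j|},\quad Y_j=\xi_j-\kappa_j,\quad W_j=|Y_j|/2,\quad w_j=\mathbf EW_j(i).$$

Then $\mathbf EY_j(i)=0$, $\mathbf E|Y_j(i)|^2\le2|x_j|$ and $0\le W_j\le1$. By (1), $w_j\le C|x_j|\log(2/\rho)$.

For $\theta>0$, let $\tau_j=\theta+\sqrt{\theta|x_j|}$. We say that *condition $S(\theta,p)$* holds if, for every $x\in\mathcal G$, every $j$, and all fixed $u\in[0,1]^n$ and $v\in\mathbb C^n$ with $\|v\|_\infty\le1$,

$$\Pr\big[|\operatorname{avg}vY_j|>\tau_j\big]\le p,\qquad \Pr\big[\operatorname{avg}uW_j>2w_j\operatorname{avg}u+\theta\big]\le p.\tag{3}$$

For the next two lemmas, fix integers $m\ge g\ge2$ and $M\ge1$. Assume $S(\theta,p)$ with

$$\log(1/p)\ge C_0\,mM\big(m+\log(dN/\delta)\big),\tag{4}$$

where $C_0$ is a sufficiently large absolute constant.

### B. Overloaded rows

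Let $B\subseteq\operatorname{supp}x$. In row $i$, form an auxiliary random set $H\subseteq B$ by including each $j$ independently with probability $W_j(i)$. Define

$$G_b(B)=\operatorname{avg}\mathbf E_H(|H|-b)_+,\qquad \gamma(B)=2g\log_2(2d)\sum_{j\in B}w_j.$$

**Lemma 1.** *With probability at least $1-\delta$, for all $x\in\mathcal G$, all $B\subseteq\operatorname{supp}x$ with $\gamma(B)\le1/2$, and all integers $0\le b<g$,*

$$G_b(B)\le|B|\big(\gamma(B)^b+4g\theta\big).$$

*Proof.* Clearly $G_0(B)\le|B|$. Let $b\ge1$ and $s=|B|$. Given an ordering of $B$, let $u_j(i)$ be the probability that at least $b$ elements of $H$ precede $j$. Call $j$ *bad* if the second event in (3) occurs with $u=u_j$.

The vector $u_j$ depends only on earlier columns. Hence the probability of more than $s/(2g)$ bad indices is at most $2^sp^{s/(2g)}$. There are at most $g(dN)^s$ choices of $b$, the ordered set $B$ and $x_B$. Summing over $s$ and using (4), with probability at least $1-\delta$ every choice has at most $s/(2g)$ bad indices. Assume this event.

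Put $U_0=\emptyset$. For $a=0,\dots,b$, order $B$ with $U_a$ first, and obtain $U_{a+1}$ by adding the bad indices of this ordering to $U_a$. Then $|U_{b+1}|\le s/2$. Let $X_a$ count the elements of $H\setminus U_{a+1}$ that have at least $b$ predecessors in $H$ in the $a$-th ordering. Since $\operatorname{avg}u_j\le G_{b-1}(B)$,

$$\operatorname{avg}\mathbf E_HX_a=\sum_{j\in B\setminus U_{a+1}}\operatorname{avg}u_jW_j\le2G_{b-1}(B)\sum_{j\in B}w_j+s\theta.$$

For each $H$, some $a\le b$ satisfies either $H\cap U_{a+1}=H\cap U_a$ or $|H\cap U_a|\ge b$. In both cases,

$$(|H|-b)_+=(|H\cap U_{a+1}|-b)_++X_a.$$

The right side is at most $(|H\cap U_{b+1}|-b)_++X_0+\dots+X_b$. Therefore

$$G_b(B)\le G_b(U_{b+1})+2g\,G_{b-1}(B)\sum_{j\in B}w_j+gs\theta.$$

Apply the same inequality to $U_{b+1}$, and continue. The set is empty after at most $\log_2(2d)$ steps. Since $G_{b-1}$ is monotone in its set argument, we get $G_b(B)\le\gamma(B)G_{b-1}(B)+2gs\theta$. Induction on $b$ completes the proof. ∎

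### C. Deleting half of a block

Let $\Sigma=\sum_{j\in B}W_j$, and let $e_g$ be the $g$-th elementary symmetric polynomial of $(W_j)_{j\in B}$. Both depend on the row. Define

$$T(B)=\operatorname{avg}\big[\Sigma\min(1,2^ge_g)\big].$$

Let $\eta$ be the uniform distance on $[0,1]$ from $\lambda^m$ to the polynomials of degree less than $g$. We use two cases:

$$\eta=2\cdot4^{-g}\ \text{ if }m=g,\qquad \eta\ge1/4\ \text{ if }m=20g^2.\tag{5}$$

The first is Chebyshev's theorem. For the second, a polynomial within $1/4$ of $\lambda^m$ has derivative at most $2.5g^2$ by Markov's polynomial inequality. It would nevertheless have to increase by $1/2-1/e>1/8$ on $[1-1/m,1]$, which is impossible. Our use of this inequality follows Nisan and Szegedy [11].

**Lemma 2.** *With probability at least $1-\delta$, the following holds for all nonzero $x\in\mathcal G$ and all $B\subseteq\operatorname{supp}x$ with $|B|\ge\|x\|_0/M$. One can set at least half of the coordinates in $B$ to zero so that the resulting vector $x'$ satisfies*

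$$|F(x)-k(x)|\le|F(x')-k(x')|+\eta^{-1}\Big(\sum_{j\in B}\tau_j+2T(B)\Big).$$

*Proof.* Let $S=\operatorname{supp}x$ and $s=|S|$. For $j\in B$ and $V\subseteq B\setminus\{j\}$, put

$$\Delta_j(V)=\operatorname{avg}\Big[Y_j\prod_{l\in(S\setminus B)\cup V}\xi_l\Big],\qquad \epsilon_j=\operatorname{avg}\big[|Y_j|\min(1,2^ge_g)\big].$$

Thus $\sum_{j\in B}\epsilon_j=2T(B)$. Start with $U=\emptyset$. While some $j\in B\setminus U$ satisfies

$$|\Delta_j(V_j)|>(\tau_j+\epsilon_j)/\eta,\qquad V_j=U\cup\{l\in B:l<j\},\tag{6}$$

record this $V_j$ and append $j$ to $U$.

Suppose the process ends with $|U|\le|B|/2$. Set $x'=x-x_{B\setminus U}$, and restore the deleted coordinates in increasing order. Restoring $j$ multiplies $F$ by $\kappa_j$ and adds a term $\Delta_j$ for which (6) fails. It multiplies $k$ by $\kappa_j$ exactly. Summing these errors gives the conclusion. It remains to show that, with probability at least $1-\delta$, no $x$ and $B$ lead to $|U|>|B|/2$.

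*Removing dependencies.* Suppose $|U|>|B|/2$, and color $B$ with $2m$ colors. For $j\in U$ and a set $Q$ of colors, obtain $\Delta_j^Q$ from $\Delta_j(V_j)$ by replacing $\xi_l$ with $\kappa_l$ for every $l\in V_j$ whose color is in $Q$. Call a color *dispensable for $j$* if it belongs to some $Q$ with $|\Delta_j^Q|>\tau_j$.

We claim that more than $m$ colors are dispensable for $j$. Otherwise take $m$ colors that are not. Put each of them into $Q$ independently with probability $1-\lambda$, and let $\psi(\lambda)=\mathbf E_Q\Delta_j^Q$. Every nonempty such $Q$ has $|\Delta_j^Q|\le\tau_j$, so

$$|\psi(\lambda)-\lambda^m\Delta_j(V_j)|\le\tau_j\qquad(0\le\lambda\le1).$$

Let $\xi_{[a]}$ and $\kappa_{[a]}$ be the products of $\xi_l$ and $\kappa_l$ over the elements of $V_j$ of color $a$. Each row contributes to $\psi$ the product of $Y_j$, a factor of modulus one independent of $\lambda$, and

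$$\prod_a\big(\kappa_{[a]}+\lambda(\xi_{[a]}-\kappa_{[a]})\big),$$

where $a$ ranges over the $m$ chosen colors. Each factor has modulus at most one on $[0,1]$. Also, $|\xi_{[a]}-\kappa_{[a]}|$ is at most the sum of $2W_l$ over color $a$. The $g$-th derivative of the product therefore has modulus at most $g!\,2^ge_g$.

In each row, approximate the product by either zero or its Taylor polynomial of degree less than $g$. The better choice has error at most $\min(1,2^ge_g)$. Hence $\psi$ is within $\epsilon_j$ of a polynomial of degree less than $g$. It follows that $\eta|\Delta_j(V_j)|\le\tau_j+\epsilon_j$, contradicting (6). This proves the claim.

Since $j\notin V_j$, its dispensable colors do not depend on its own color. Under a random coloring, its own color is thus dispensable with probability at least $1/2$. Consequently, there are a coloring and a monochromatic set $J\subseteq U$ with

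$$|J|\ge|U|/(4m)>s/(8mM),$$

such that each $j\in J$ has $|\Delta_j^{Q_j}|>\tau_j$ for some $Q_j$ containing the color of $J$.

*Counting.* Fix $x$, $B$, the ordered list $U$, the coloring, $J$ and the sets $Q_j$. These data determine the $V_j$. For support size $s$, there are at most $(16m4^md^2N)^s$ choices.

For fixed data, $\Delta_j^{Q_j}=\operatorname{avg}v_jY_j$, where $\|v_j\|_\infty\le1$ and $v_j$ involves no column in $J$. Conditioned on the columns outside $J$, the events $|\Delta_j^{Q_j}|>\tau_j$ are independent, and each has probability at most $p$. By (4), the total failure probability is at most

$$\sum_{s\ge1}\big(16m4^md^2N\,p^{1/(8mM)}\big)^s\le\delta.\qquad∎$$

## V. Hash Functions of Polylogarithmic Degree

### A. Fourier decay

Let $\phi(y)=\mathbf E\exp(\iota\sum_iy_ir_1(i))$ be the characteristic function of one SFM column. Independence determines $\phi(y)$ only when $\|y\|_0\le t$. The next lemma applies to every support size.

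**Lemma 3.** *There is an absolute constant $C_*\ge1$ with the following property. Let $\ell\ge2$ be an integer, $K=\ell^{C_*}$, $t\ge K$ and $n\le e^\ell$. If $y\in\mathbb R^n$ has $h\ge1$ nonzero entries, all of magnitude between $K/h$ and $e^\ell$, then $|\phi(y)|\le e^{-\ell}$.*

*Proof.* If $h\le t$, then $\phi(y)=e^{-\|y\|_1}\le e^{-\ell}$. Assume $h>t$. We first choose large integer constants $C_1,C_2$, and then $C_*$.

*Choosing a modulus.* We use the collision count behind Gallagher's larger sieve [12]. Consider the first $\nu=C_1\ell^2$ primes, all of which are $O(\ell^4)$. The difference of two distinct row indices has at most $2\ell$ prime factors. For one of these primes $P$, the sizes $h_a$ of the residue classes of $\operatorname{supp}y$ therefore satisfy

$$\sum_ah_a^2\le h+2\ell h^2/\nu\le3\ell h^2/\nu.$$

Call a class *large* if $h_a\ge h/(2P)$. The large classes contain at least $h/2$ indices. By Cauchy–Schwarz, there are at least $C_1\ell/12$ of them.

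*Separating the classes.* Let $b$ be the least integer with $P^b\ge e^{C_2\ell}$. We use modulus amplification, an idea from [13], [14]. By Fermat's little theorem, the integer polynomial

$$E_a(X)=\big(1-(X-a)^{b(P-1)}\big)^b$$

is congruent modulo $P^b$ to 1 on class $a$ and to 0 on every other class.

Take independent uniform $A_a,A'_a\in P^{-b}\{0,\dots,P^b-1\}$. The polynomial $\sum_aE_a(X)(A_a+A'_aX)$ has degree at most $Pb^2<t$. Adding it to $f_1$ therefore preserves the distribution of $f_1$. On class $a$, it adds $A_a+A'_ai$ modulo 1. Conditioning on $f_1$ gives $|\phi(y)|\le\mathbf E\prod_a|\phi_a|$, where

$$\phi_a=\mathbf E_{A,A'}e^{\iota\Phi},\qquad \Phi=-\sum_{i\equiv a}y_i\cot\pi u_i,\qquad u_i=f_1(i)+A+A'i.$$

Here and below, sums are over $\operatorname{supp}y$. It suffices to prove $|\phi_a|\le0.97$ for every large class and every $f_1$, and to choose $C_1$ with $0.97^{C_1/12}\le1/e$.

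*One class.* First let $A,A'$ be uniform on $[0,1)$, so that the $u_i$ are pairwise independent and uniform modulo 1. Put

$$X_i=|y_i|/\sin^2\pi u_i,\qquad \sigma=\sum_{i\equiv a}\sqrt{|y_i|},\qquad \lambda=16\sigma^2.$$

For $z\ge|y_i|$, we have $\Pr[X_i\ge z]=\frac2\pi\arcsin\sqrt{|y_i|/z}$. Consequently,

$$\Pr[X_i\ge2\lambda]\ge\frac{2\sqrt{|y_i|}}{\pi\sqrt{32}\,\sigma},\qquad \mathbf E\min(1,X_i/\lambda)\le\frac{\sqrt{|y_i|}}{2\sigma}.$$

Given $u_i$, pairwise independence and Markov's inequality show that $\sum_{i'\ne i}X_{i'}<\lambda$ with probability at least $1/2$. The disjoint events

$$\Big\{X_i\ge2\lambda,\ \sum_{i'\ne i}X_{i'}<\lambda\Big\}$$

thus have total probability at least $1/(\pi\sqrt{32})>1/18$. On each of them one pole dominates, so $|\partial_A\Phi|\ge\lambda$.

For fixed $A'$, the phase $\Phi$ and its first two derivatives are rational functions of $e^{2\pi\iota A}$ of degree $O(h_a)$. Up to finitely many points, the set $\{A:|\partial_A\Phi|\ge\lambda\}$ is therefore a union of $O(h_a)$ intervals on which $\partial_A\Phi$ is continuous and monotone. Integration by parts bounds the integral of $e^{\iota\Phi}$ over each interval by $O(1/\lambda)$. Since $\lambda\ge h_a^2K/h$,

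$$|\mathbf Ee^{\iota\Phi}|\le17/18+O(h_a/\lambda)\le17/18+O(P/K).$$

Finally, round $A,A'$ down to multiples of $P^{-b}$. Except with probability $1/100$, all $u_i$ are at distance at least $1/(200n)$ from the integers. In that case rounding changes $\Phi$ by $O(e^\ell n^4P^{-b})$. For large $C_2$ and $C_*$, we obtain $|\phi_a|\le0.97$. ∎

### B. Uniform concentration bounds

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $R\ge1$, $0<\delta\le1/2$ and $\Lambda=\lceil\log(ndR/\delta)\rceil$. If $t\ge\Lambda^C$, then with probability at least $1-\delta$ the SFM satisfies*

$$\operatorname{err}(x)\le\Lambda^C\sqrt{\|x\|_0/D}\qquad\text{for all }x\in[-R,R]^d.$$

*Proof.* It is enough to obtain failure probability $4\delta$, since we can then replace $\delta$ by $\delta/4$. Take $\rho=(\delta/nd)^2$. The rounding error (2) is $O(1/n)$, and $\log N=O(\Lambda)$. We need only consider $x\in\mathcal G$ with $1\le s=\|x\|_0\le n$, as the other grid points satisfy the bound trivially.

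Let $\ell=2\Lambda^2$ and $K=\ell^{C_*}$. Call $x$ *spread* if at least $s/2$ of its coordinates have magnitude at least $K/s$.

*Spread vectors.* Put $q=s\Lambda$. Let $\mu\in\mathbb Z^n$ be the difference of the histograms of two independent uniform $q$-tuples of rows. Expanding the moment gives

$$\mathbf E|F(x)|^{2q}=\mathbf E_\mu\prod_j\phi(x_j\mu).$$

Each value of $\mu$ has probability at most $q!/n^q$, as one sees by fixing the second tuple. At most $(3nq)^s\le C^q$ values have support size at most $s$. For any other value, Lemma 3 applies to at least $s/2$ factors, so the product has modulus at most $e^{-\ell s/2}\le n^{-q}$. Thus

$$\mathbf E|F(x)|^{2q}\le(Cq/n)^q.$$

By Markov's inequality, $|F(x)|\le C\sqrt{s\Lambda/n}$ except with probability $(\delta/2dN)^s$. A union bound gives this for all spread vectors with probability at least $1-\delta$. These vectors also satisfy $k(x)\le e^{-K/2}\le1/n$.

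*Other vectors.* Set $b=2\Lambda$, $g=24b$, $m=20g^2$ and $M=\lceil CK\Lambda^3\rceil$. The moment form of Bernstein's inequality states that independent centered variables with $|X_i|\le2$ satisfy

$$\Big\|\sum_iX_i\Big\|_{L^{q_0}}\le C\Big(\sqrt{q_0\textstyle\sum_i\mathbf E|X_i|^2}+q_0\Big).$$

For even $q_0\le t$, the same bound holds under $t$-wise independence. It gives $S(Cq_0/n,e^{-q_0})$. For the second inequality in (3), we use $\operatorname{Var}(u_iW_j(i))\le u_iw_j$ and the arithmetic–geometric mean inequality. Taking $q_0=\Lambda^{O(1)}$ ensures (4), with $1/n\le\theta\le\Lambda^{O(1)}/n$. Assume the events of Lemmas 1 and 2.

If $x$ is not spread, let $B$ consist of $\lceil s/M\rceil$ nonzero coordinates of magnitude less than $K/s$. Then $\sum_B\tau_j\le s\theta+\sqrt{s\theta K}$. If $|B|=1$, then $T(B)=0$. Otherwise $\|x_B\|_1\le2K/M$, so $\gamma(B)\le1/2$, and Lemma 1 gives $G_b(B)=O(gs\theta)$.

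In a row with $\Sigma\le2b$, we have $2^ge_g\le(2e\Sigma/g)^g\le2^{-g}$. In any other row, Jensen's inequality gives $\Sigma\le2\mathbf E_H(|H|-b)_+$. Hence

$$T(B)\le2b\,2^{-g}+2G_b(B)=O(gs\theta).$$

By Lemma 2 and (5), we can reduce the support size to at most $(1-1/(2M))s$ at an additive cost of $\Lambda^{O(1)}\sqrt{s/n}$. After $O(M\Lambda)$ steps we reach either a spread vector or zero, where $F=k$. Adding the costs proves the theorem. ∎

### C. Memory, optimality and strings

*Memory.* With probability at least $1-\delta$, every $f_j(i)$ is at distance at least $\delta/(2nd)$ from the integers. Truncating each coefficient to $O(t\Lambda)$ bits then changes $F$ by at most $1/n$ on $[-R,R]^d$. The map therefore needs only $d\Lambda^{O(1)}$ bits.

*Number of features.* Alon [15] proved that a real $N'\times N'$ matrix with unit diagonal and off-diagonal entries of magnitude at most $\varepsilon\in[N'^{-1/2},1/2)$ has rank $\Omega(\log N'/(\varepsilon^2\log(1/\varepsilon)))$. As in [6], apply this to a normalized Gram matrix, here that of $\{0,R\}^d$ with $R\ge\log(1/\varepsilon)$. For $2^{-d/2}\le\varepsilon\le1/10$, every feature map with uniform error $\varepsilon$ needs $D=\Omega(d/(\varepsilon^2\log(1/\varepsilon)))$. Theorem 2 matches this up to logarithmic factors.

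*Strings.* An edit sensitive parse tree of a string of length at most $L$ has fewer than $2L$ nodes. Fix any rule assigning node labels to the $d$ coordinates. Differences of characteristic vectors $V(S)$ then have at most $4L$ nonzero entries, each of magnitude at most $2L$. Thus one SFM with $D=\tilde O(L/\varepsilon^2)$ approximates the kernel $\exp(-\|V(S)-V(S')\|_1/\beta)$ of [2] within $\varepsilon$ on all pairs of such strings.

## VI. Hash Functions of Fixed Degree

In this section, let $K=\log(1/\varepsilon)$ and

$$\mathcal B_\varepsilon=\{x:k(x)\ge\varepsilon\}=\{x:\|x\|_1\le K\}.$$

Constants in $O(\cdot)$ may now depend on $t$ and $\varepsilon$. The letters $c,C$ still denote absolute constants.

**Theorem 3.** *Fix $t\ge2$ and $0<\varepsilon\le1/3$, and put $\alpha=1+t^{-2}\log(1/\varepsilon)$. For all sufficiently large $d$:*

1. *If $D\le d^{c\alpha}$, then $\sup_{\mathcal B_\varepsilon}\operatorname{err}>\varepsilon$ for every seed.*
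2. *If $D\ge d^{C\alpha}$, then $\sup_{\mathcal B_\varepsilon}\operatorname{err}\le\varepsilon$ with probability at least $1-3/d$.*

### A. The lower bound

*Proof of part 1.* Suppose the error is at most $\varepsilon$ on $\mathcal B_\varepsilon$. Then $n\ge d$, since otherwise a vector with $\|x\|_1=K$ orthogonal to all rows has error $1-\varepsilon$. We also claim, for all $d$, $t$ and $\varepsilon$, that

$$(6t)^t\,n^{t(t-1)/2}\ge\binom d\sigma,\qquad \sigma=\lfloor K/20\rfloor.\tag{7}$$

Together these inequalities imply part 1.

Suppose (7) fails, so that $\sigma\ge1$. For each $b<t$, divide the circle containing the coefficient of $i^b$ into $6tn^b$ equal arcs. Two distinct $\sigma$-subsets of the polynomials then have sums in the same cell. Their difference gives a nonzero $\chi\in\{0,\pm1\}^d$ with $\|\chi\|_0\le2\sigma$ such that $\sum\chi_jf_j(i)$ is within $1/6$ of an integer in every row.

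Let $\nu$ be the signed measure on $[0,\infty)$ equal to a unit atom at zero minus $2e^{-y}dy$. For $r=-\cot\pi u$,

$$e^{\pm2\pi\iota u}=1-\frac2{1\mp\iota r}=\int e^{\pm\iota yr}\,d\nu(y).$$

Moreover, $\int e^{-y}d\nu=0$, $\int d|\nu|=3$ and $\int e^{y/2}d|\nu|=5$. Put $x_j=\chi_jy_j$ and integrate over one copy of $\nu$ for each $j\in\operatorname{supp}\chi$. This gives

$$\frac12\le\operatorname{avg}\cos\Big(2\pi\sum_j\chi_jf_j\Big)=\int(\operatorname{Re}F-k)(x)\,d\nu^{\otimes\|\chi\|_0}(y)\le9^\sigma\varepsilon+2e^{-K/2}25^\sigma.$$

The last two terms bound the contributions from inside and outside $\mathcal B_\varepsilon$. Their sum is less than $1/2$ because $K\ge20\sigma\ge20$, a contradiction. ∎

Taking $n=d^3$, $R=\log d$ and $\varepsilon=d^{-1/2}$ in (7) shows that the conclusion of Theorem 2 requires $t=\Omega(\sqrt{\log d})$. Its degree bound is therefore optimal up to the exponent of the logarithm.

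### B. Sampling beyond $t$-wise independence

We use the main conjecture in Vinogradov's mean value theorem, proved by Wooley [16] and by Bourgain, Demeter and Guth [17]. For fixed $t\ge2$ and $\sigma=t(t-1)/2$, it states that the system

$$i_1^b+\dots+i_\sigma^b=i_{\sigma+1}^b+\dots+i_{2\sigma}^b\qquad(1\le b<t)$$

has at most $n^{\sigma+o(1)}$ solutions in $[n]^{2\sigma}$. Deducing equidistribution of typical polynomials from such bounds is standard; see [18].

**Lemma 4.** *For fixed $t$ and $R$ and all sufficiently large $n$, the SFM satisfies $S(n^{-1/10},n^{-t^2/13})$.*

*Proof.* For every nonzero integer $a$ and every $v$ with $\|v\|_\infty\le1$, orthogonality and the stated theorem give

$$\big\|\operatorname{avg}v\,e^{2\pi\iota af_j}\big\|_{L^{2\sigma}}\le n^{-1/2+o(1)}.$$

If $h$ is $L$-Lipschitz on the circle, Cauchy–Schwarz and Parseval give $\sum_{a\ne0}|\hat h(a)|\le CL$. Hence

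$$\Big\|\operatorname{avg}v\Big(h(f_j)-\int h\Big)\Big\|_{L^{2\sigma}}\le L\,n^{-1/2+o(1)}.\tag{8}$$

Both $Y_j$ and $W_j$ have the form $h(f_j)$ with $|h|\le2$. Let $\omega=n^{-1/9}$. Let $\psi$ equal 1 within distance $\omega$ of the pole, equal 0 beyond distance $2\omega$, and be linear in between. Then $\psi$ and $(1-\psi)h$ are $O(R\omega^{-2})$-Lipschitz, and $|\psi h|\le2\psi$.

Apply (8) to $(1-\psi)h$ with weights $v$, and to $\psi$ with weights 1. It follows that $|\operatorname{avg}v(h(f_j)-\int h)|$ is at most $O(\omega)$ plus a variable of $L^{2\sigma}$ norm at most $n^{-5/18+o(1)}$. That variable exceeds $\omega$ with probability at most $n^{-t(t-1)/6+o(1)}\le n^{-t^2/13}$. Both inequalities in (3) follow. ∎

### C. The upper bound

*Proof of part 2.* Let $q$ be the least even integer above $C_3K$, where $C_3$ is a large absolute constant. Set

$$R=2qK,\qquad \rho=d^{-6},\qquad \delta=1/d,\qquad g=m=6q+1,\qquad M=1.$$

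If $D\ge d^{C\alpha}$ and $d$ is large, Lemma 4 gives $\theta\le d^{-6}$ and condition (4). Assume the events of Lemmas 1 and 2 and the rounding bound (2), which is $O(1/d)$. Put $\mu=d^{-1/q}$.

*Nearly sparse vectors.* Suppose $y\in\mathcal G$ has $L_1$ norm at most $2q\mu$ after at most $2q$ coordinates are deleted. We claim that

$$|F(y)-k(y)|\le d^{-2+o(1)}.\tag{9}$$

Take $B=\operatorname{supp}y$, and let $B_0$ be the part remaining after the deletion. In every row,

$$\Sigma\min(1,2^ge_g)=O\big(\mathbf E_H(|H|-g+1)_+\big).$$

If $\Sigma>2g$, this follows from Jensen's inequality. Otherwise, retain each element of $H$ with probability $1/(4g)$. Exactly $g$ elements remain with probability at least $\frac12(4g)^{-g}e_g$, which again gives the bound.

Since $\gamma(B_0)\le d^{-1/q+o(1)}$, Lemma 1 yields

$$T(B)=O(G_{6q}(B))=O(G_{4q}(B_0))\le d^{-3+o(1)}.$$

Also $\sum_B\tau_j=O(d^{-2})$. The hypothesis on $y$ is preserved when coordinates are set to zero, so $O(\log d)$ applications of Lemma 2 prove (9).

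*General vectors.* Let $x\in\mathcal G\cap\mathcal B_\varepsilon$. Partition its support into $O(1/\mu)$ blocks $B_a$, each either a singleton or of mass $\|x_{B_a}\|_1\le\mu$. Put

$$\zeta_a=e^{\iota r\cdot x_{B_a}},\qquad k_a=k(x_{B_a}),\qquad Z_a=\zeta_a-k_a.$$

Let $\mathbf E^*$ denote expectation when $r$ is a vector of independent standard Cauchy variables. Every monomial of degree at most $2q$ in the $\zeta_a,\bar\zeta_a$ equals $e^{\iota r\cdot y}$ for some $y$ covered by (9). Thus $\operatorname{avg}$ and $\mathbf E^*$ agree on it within $d^{-2+o(1)}$.

We finish with a truncation in the manner of [8]–[10]. Define

$$\Pi(\lambda)=\prod_a(k_a+\lambda Z_a)=\sum_bc_b\lambda^b,\qquad \Pi_0=\sum_{b<q}c_b.$$

Then $\operatorname{avg}\Pi(1)=F(x)$ and $\mathbf E^*\Pi_0=k(x)$. Put $X_1=|\sum k_aZ_a|$, $X_2=\sum|Z_a|^2$ and $X=X_1+X_2$. From

$$|k_a+\lambda Z_a|^2\le\exp\big(2k_a\operatorname{Re}(\lambda Z_a)+|\lambda Z_a|^2\big)$$

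we get $|\Pi(\lambda)|\le e^{|\lambda|X}$ for complex $|\lambda|\le2$.

If $X\le q/8$, Cauchy's estimate at radius 2 gives $|\Pi(1)-\Pi_0|\le2(2/3)^q$. Otherwise, the estimate at radius $q/(8X)$ gives $|\Pi(1)-\Pi_0|\le1+qe^{q/8}(8X/q)^q$. In both cases,

$$|\Pi(1)-\Pi_0|\le\Psi:=2(2/3)^q+(C_4/q)^q(X_1^q+X_2^q),$$

with $C_4$ absolute. Both $\Pi_0$ and $\Psi$ are polynomials of degree at most $2q$ in the $\zeta_a,\bar\zeta_a$. Their coefficients have absolute sum $O(\mu^{-q})=O(d)$. Therefore

$$|F(x)-k(x)|\le\mathbf E^*\Psi+d^{-1+o(1)}.$$

Under $\mathbf E^*$, the $Z_a$ are independent, centered and bounded by 2, with total variance at most $2K$. Factoring exponential moments gives $\mathbf E^*e^{2C_4X_i}\le4e^{CK}$ for $i=1,2$. Since $(C_4X_i/q)^q\le2^{-q}e^{2C_4X_i}$,

$$\mathbf E^*\Psi\le2(2/3)^q+8\cdot2^{-q}e^{CK}\le\varepsilon/2$$

when $C_3$ is large. Adding the rounding error completes the proof. ∎

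## VII. Conclusion

SFMs can be uniformly accurate while remaining space-efficient.

1. Polylogarithmic degree gives uniform accuracy on bounded regions with a nearly optimal number of features (Section V).
2. This cannot be deduced from $t$-wise independence alone (Section III).
3. At fixed degree, accuracy on $\mathcal B_\varepsilon$ requires, and is achieved by, $d^{\Theta(1+t^{-2}\log(1/\varepsilon))}$ features (Section VI).

The bounds are asymptotic, and we have not optimized the exponent in Theorem 2. It remains open whether the upper bound of Theorem 3 extends from $\mathcal B_\varepsilon$ to a whole cube.
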